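# Beyond Causal Bounds: Asymptotically Optimal Bandit Learning from Confounded Data with Continuous Outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much confounded observational data can reduce the cost of a later experiment when the outcome takes arbitrary values in $[0,1]$. We treat every causal diagram in which only childless variables are continuous, as well as instrumental variable (IV) models with a compact context space and continuous policies. At every instance with a unique optimal arm, we find the exact first-order sample complexity of best arm identification at confidence $1-\delta$, given at least order $\log(1/\delta)$ observations.

For regret over a known horizon $T$, we give upper and lower bounds that differ only in their treatment of ties. They coincide, for example, when the treatment is a direct cause of the outcome, the best mean is below one, and the number of observations is proportional to $\log T$. In the IV model, the optimal regret then drops from logarithmic to bounded at an explicit sample size.

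Finally, we show that causal bounds can miss almost all of this value. We construct an IV study with $K$ treatments, a control and $O(K^3/\epsilon)$ instrument values in which the sharp bound on every treatment contains $[\epsilon,1-\epsilon]$. Given only the identified set of means, the minimax regret is $\Omega(\sqrt{KT})$. Given the distribution of the study, it is $O(\sqrt{T\log K})$.

## Introduction

A new experiment is seldom the first source of evidence about a treatment. Earlier records usually exist, either from routine practice or from trials whose subjects did not follow their assignments. Such records are confounded and in general do not identify causal effects. They do restrict them. (Manski 1990; Balke and Pearl 1997) derived bounds on causal effects in the presence of an *instrumental variable*, and (Kitagawa 2021; Song et al. 2024) described the compatible distributions of potential outcomes.

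(Zhang and Bareinboim 2017) proposed to use such bounds to accelerate bandit algorithms. (Zhang and Bareinboim 2021) carried this proposal to continuous outcomes, instruments and contexts. Their algorithms clip each confidence bound by a *causal bound*, so that an arm whose upper bound lies below the optimal reward is almost never played. Later work refined the use of bounds on means and allowed for errors in their estimation (Sharma et al. 2020; Gong, You, and Zhang 2023).

All of these methods first compress the data into constraints on expected rewards. This leaves the underlying question open: what are the data themselves worth to an experimenter? There are two obstacles to an answer. First, with a continuous outcome the data constrain whole reward distributions and tie the arms to one another. The resulting bandit is both structured and infinite-dimensional, and the asymptotically optimal algorithms we know of handle only one of these features at a time. Second, the observational sample is finite, so its evidence has to be weighed against that of the experiment.

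This paper answers the question to first order, at instances with a unique optimal arm and for the models of Def. 1. Our contributions are as follows.

1. We determine the optimal sample complexity of best arm identification as a function of the size of the observational sample (Thms. 2 and 3).
2. We give lower and upper bounds on regret for a known horizon (Thms. 2 and 4). They match under a condition on ties (Lem. 1). Under this condition, we also locate the sample size at which regret becomes bounded in IV models (Cor. 1).
3. We show that a study with nearly vacuous causal bounds can turn bandit feedback into full information (Thm. 5). In the other direction, we give conditions under which even unlimited observations leave the optimal regret constant unchanged (Prop. 1).

Thms. 2 to 4 use a single property of the causal model, namely weak compactness (Thm. 1). They therefore hold for every weakly compact family of bandits on a compact observation space. No parametric form, convexity or continuity of the optimal allocation is required. All proofs are in the Appendix.

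## Preliminaries

We work with structural causal models (SCMs). Exogenous variables are independent and take values in standard Borel spaces. Each endogenous variable is determined by a measurable function $V\leftarrow f_V(Pa_V,U_V)$. A causal diagram lists $Pa_V$ and $U_V$ for each $V$, and every $U_V$ includes a private noise variable. We write $Pf=\int f\,dP$ and use the conventions $0\cdot\infty=0$ and $\min\emptyset=\infty$.

A learner has a set $\mathcal A$ of $K\ge2$ arms. It also has an *observational source*, denoted by $o$.

**Definition 1 (Causal Bandit).** A causal bandit is one of the following.

(a) *Diagram bandit.* The SCM is any model of a given acyclic diagram. Each variable either is finite-valued, or is childless with a compact metric domain. The outcome $Y$ is childless with domain $[0,1]$. Arms are interventions $do(\boldsymbol x)$ on finite-valued variables, and $o$ is the regime without intervention. Each source records a fixed set of variables, which includes $Y$.

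(b) *Contextual IV (CIV) bandit.* The instrument $Z$ and the treatment $X$ have finite domains $\mathcal Z,\mathcal X$, and the context $C$ has a compact metric domain. The vector $(C,(X_z)_{z\in\mathcal Z},(Y_x)_{x\in\mathcal X})$ has an arbitrary law with $Y_x\in[0,1]$. It is independent of $Z$, whose law is known and positive. The source $o$ records $(Z,C,X,Y)$. Arms are policies $\pi(x|c)$ that are continuous in $c$, and they record $(C,X,Y)$.

Case (b) allows every policy on a finite context space such as $\{0,1\}^d$. With no context and arms $do(x)$, it is the *IV bandit*.

All records lie in one compact metric space $\mathcal O$, on which the reward $r=Y$ is continuous. An SCM induces an *instance* $\nu=(\nu_s)_{s\in\{o\}\cup\mathcal A}$, where $\nu_s$ is the law of a record from source $s$. Let $\mathcal N$ be the set of all instances. Put $\mu_b(\nu)=\nu_br$, $\mu^*=\max_b\mu_b(\nu)$ and $\Delta_b=\mu^*-\mu_b(\nu)$.

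The learner knows $\mathcal N$ and receives $n$ independent records from $\nu_o$. It then pulls arms sequentially, each time on a new subject. We consider two tasks.

- **Regret minimization.** The horizon $T$ is known, and the regret is $R_T(\nu)=\sum_b\Delta_bE[N_b(T)]$, where $N_b(T)$ counts the pulls of $b$. An algorithm is *consistent* if $R_T(\nu)=o(T^p)$ for all $p>0$ and all $\nu\in\mathcal N$.
- **Best arm identification.** The learner stops after $\tau$ pulls and returns an arm. It is *$\delta$-correct* if, at every $\nu\in\mathcal N$, the probability that it returns an arm that is not uniquely optimal is at most $\delta$.

We assume that $n/\log T$, or $n/\log(1/\delta)$ in the second task, converges to a limit $\alpha\in[0,\infty]$. The value $\alpha=0$ is reserved for $n=0$. The case $\alpha=\infty$ includes exact knowledge of $\nu_o$.

## The Value of Observational Data

### Continuous Response Types

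When all variables are finite, the exogenous variables can be taken finite as well, and $\mathcal N$ is compact (Rosset, Gisin, and Wolfe 2018; Zhang, Tian, and Bareinboim 2022). Compactness survives the passage to continuous outcomes.

**Theorem 1.** *For every causal bandit, $\mathcal N$ is compact in the topology of weak convergence. For a CIV bandit it is also convex.*

The proof for diagrams takes independent copies of the exogenous variables, as in the inflation technique (Navascués and Wolfe 2020). It then applies the Aldous–Hoover theorem to a limit of the resulting arrays.

### A Linear Program Formulation

Fix an instance $\nu$ with a unique optimal arm $a$, and write $d_s(\nu')=KL(\nu_s\|\nu'_s)$. Define

$$\mathrm{Alt}(b)=\{\nu'\in\mathcal N:\mu_b(\nu')\le\max_{b'\ne b}\mu_{b'}(\nu')\},\qquad B=\{\nu'\in \mathrm{Alt}(a):\nu'_a=\nu_a\}.$$

Thus $B$ contains the alternatives that no amount of play on $a$ can refute. Let $B^-$ be the part of $B$ in which $a$ is strictly suboptimal. Consider two programs over $w\in[0,\infty)^{\mathcal A}$:

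$$t(\alpha)=\inf\Big\{\sum_bw_b:\ \alpha d_o(\nu')+\sum_bw_bd_b(\nu')\ge1\ \text{ for all }\nu'\in\mathrm{Alt}(a)\Big\},\tag{1}$$

$$c(\alpha)=\inf\Big\{\sum_bw_b\Delta_b:\ \alpha d_o(\nu')+\sum_bw_bd_b(\nu')\ge1\ \text{ for all }\nu'\in B\Big\}.\tag{2}$$

Let $c^-(\alpha)$ be the value of Eq. (2) with $B^-$ in place of $B$. All three values are finite by Pinsker's inequality. These are the programs of (Garivier and Kaufmann 2016) and (Graves and Lai 1997), with the observations entering as a source that has already been paid for. The usual change of measure gives lower bounds.

**Theorem 2.** *At an instance with a unique optimal arm, every $\delta$-correct algorithm satisfies $\liminf_{\delta\to0}E[\tau]/\log(1/\delta)\ge t(\alpha)$, and every consistent algorithm satisfies $\liminf_{T\to\infty}R_T/\log T\ge c^-(\alpha)$.*

To compare $c^-$ with $c$, we introduce the *conditional causal bound*

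$$h_b=\max\{\mu_b(\nu'):\nu'\in\mathcal N,\ \nu'_a=\nu_a,\ \text{and }\nu'_o=\nu_o\text{ if }\alpha=\infty\}.$$

**Lemma 1.** *We have $c^-(\alpha)=c(\alpha)$ in each of the following cases.*

1. *A diagram bandit whose arms are values of one set $\boldsymbol X\subseteq Pa_Y$, with $\mu^*<1$ and $\alpha<\infty$.*
2. *A CIV bandit with $h_b\ne\mu^*$ for all $b\ne a$.*

In an IV bandit with $\alpha<\infty$ we have $h_b=1$, so the second condition reads $\mu^*<1$.

## Bandit Algorithms with Confounded Data

### Verifying an Arm

Empirical distributions cannot simply be substituted into Eqs. (1) and (2), because their divergence from any nonatomic law is infinite. We use a truncated divergence instead.

Fix a sequence $f_1=0,\ f_2=r,\ f_3,\dots$ that is dense among the continuous functions on $\mathcal O$. After padding it with zeros, we may assume $\|f_j\|_\infty\le j$. Define

$$D_k(P\|Q)=\max_{j\le k}\{Pf_j-\log Qe^{f_j}\}.$$

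Given an evidence level $\ell\ge1$, put $k=\lfloor\ell^{1/10}\rfloor$ and $n'=\min\{n,\lfloor k\ell\rfloor\}$. Let $\hat\nu_o$ be the empirical law of the first $n'$ observations. For counts $N=(N_b)$ and laws $P=(P_b)$, the evidence in favor of an arm $\tilde a$ is

$$\Lambda_{\tilde a}(N,P)=\min_{\nu'\in\mathrm{Alt}(\tilde a)}\Big\{n'D_k(\hat\nu_o\|\nu'_o)+\sum_bN_bD_k(P_b\|\nu'_b)\Big\}.\tag{3}$$

Terms with a zero count are omitted.

> **Algorithm 1: Verify($\ell$)**
>
> 1. *Pilot.* Pull each arm $\lceil\ell/k\rceil$ times. Let $\tilde\nu_b$ be the empirical laws, $\tilde a$ the empirically best arm, and $\tilde\Delta_b$ the empirical gaps.
> 2. *Plan.* Choose integers $0\le N_b\le k\ell$ of least cost subject to $\Lambda_{\tilde a}(N,\tilde\nu)\ge\ell+\ell/k$. The cost is $\sum_bN_b$ for identification and $\sum_b\tilde\Delta_bN_b$ for regret. Fail if there is no feasible choice.
> 3. *Test.* Pull each arm $b$ another $N_b$ times, and let $\hat\nu_b$ be the empirical laws of these new records. Accept $\tilde a$ if $\Lambda_{\tilde a}(N,\hat\nu)\ge\ell+(K+1)\log k$. Otherwise fail.

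### Best Arm Identification

For $\delta\le1/2$, run Verify($\log(2/\delta)$) and return the accepted arm. If it fails, sample all arms afresh in rounds. Stop after round $t$ if one empirical mean exceeds all the others by more than $2\sqrt{\log(8Kt^2/\delta)/(2t)}$, and return that arm.

**Theorem 3.** *For every causal bandit this algorithm is $\delta$-correct. At every instance with a unique optimal arm,*

$$\lim_{\delta\to0}\frac{E[\tau]}{\log(1/\delta)}=t(\alpha).$$

### Regret Minimization

Verification alone cannot give bounded regret, since its pilot grows with $T$. We precede it by a stage that looks for an arm whose own records, together with the observations, show that it is optimal.

> **Algorithm 2: Probe-Verify-Commit (PVC)**
>
> Let $T\ge3$ and $\ell=\log T$. Stop as soon as $T$ pulls have been made. Put
> $$\mathcal S=\{\nu'\in\mathcal N:n'D_k(\hat\nu_o\|\nu'_o)\le\ell+\log k\}.$$
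>
> 1. *Probe.* In rounds $j=1,\dots,k$, visit each arm $b$ in turn. In a visit, pull $b$ exactly $j^5$ times, and then keep pulling it for as long as
> $$\min_{\nu'\in\mathcal S\cap\mathrm{Alt}(b)}D_j(\hat P\|\nu'_b)>1/j.\tag{4}$$
> Here $\hat P$ is the empirical law of the records from the current visit.
> 2. *Verify.* Run Verify($\ell$) with the regret cost.
> 3. *Commit.* Play the accepted arm. If there is none, run UCB1 (Auer, Cesa-Bianchi, and Fischer 2002) afresh.

Define

$$I=\min_{\nu'\in B}KL(\nu_o\|\nu'_o).$$

This is the evidence that one observation provides against the alternatives that agree with the truth on the optimal arm.

**Theorem 4.** *For every causal bandit, PVC is consistent. At every instance with a unique optimal arm,*

$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le c(\alpha).$$

*If moreover $\alpha I>1$ or $B=\emptyset$, then $R_T=O(1)$.*

**Corollary 1.** *In either case of Lem. 1, PVC has regret $c(\alpha)\log T+o(\log T)$, and no consistent algorithm has a smaller constant. In the second case, with $\alpha>0$, the optimal regret is $\Theta(\log T)$ if $\alpha I<1$ and $O(1)$ if $\alpha I>1$.*

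Cor. 1 says that the cost of exploration becomes bounded once the study has about $(\log T)/I$ subjects. With unlimited observations, regret is bounded when all the conditional bounds $h_b$ lie below $\mu^*$. These bounds use the law of the optimal arm, which the learner observes at no cost.

**Comparison with Existing Methods.** Given valid upper bounds $u_b$ computed from $\nu_o$, the clipped kl-UCB algorithm of (Zhang and Bareinboim 2021) has the regret constant

$$\sum_{b\ne a:\,u_b\ge\mu^*}\frac{\Delta_b}{kl(\mu_b,\mu^*)},$$

where $kl$ is the Bernoulli divergence. By data processing, this is the cost of one feasible point of Eq. (2) at $\alpha=\infty$. It is therefore never below $c(\infty)$.

Earlier asymptotically optimal algorithms for structured bandits assume parametric models (Graves and Lai 1997; Combes, Magureanu, and Proutiere 2017), finite reward supports (Van Parys and Golrezaei 2024) or polynomial covering numbers (Dong and Ma 2023). (Honda and Takemura 2010) allow arbitrary laws on $[0,1]$, but no relations among arms. (Agrawal et al. 2023) treat offline data without confounding. Bounded regret in structured bandits was studied by (Lattimore and Munos 2014; Jun and Zhang 2020).

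Our method builds on known ideas. The pattern of pilot, plan and test goes back to (Kiefer and Sacks 1963) and is used by (Dong and Ma 2023). Covering a compact set by finitely many exponential bounds is standard in large deviations (Dembo and Zeitouni 1998). What the truncation $D_k$ adds is a statistic whose estimation error is small uniformly over all plans and all alternatives. This removes the need for regularity conditions.

## What Causal Bounds Miss

One might hope that causal bounds retain most of the value of the data, at least when they are sharp and used jointly. We now show that they need not.

For a study $P(x,y|z)$, let $\Theta(P)$ be the set of mean vectors $(E[Y_x])_x$ of all compatible IV models. Let $\mathcal M(P)$ be the class of all bandits with rewards in $[0,1]$ whose mean vector lies in $\Theta(P)$. This class represents everything that bounds on expected rewards can convey.

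**Theorem 5.** *Let $K\ge2$ and $0<\epsilon\le1/10$. There is an IV study $P$ with a control $0$, treatments $1,\dots,K$ and $O(K^3/\epsilon)$ instrument values that has the following properties.*

1. *Under every assignment, at least a fraction $1-\epsilon$ of subjects take the control. The sharp bound on each treatment mean contains $[\epsilon,1-\epsilon]$, and the sharp bound on each difference of two treatment means contains $[-1+2\epsilon,1-2\epsilon]$.*
2. *For $T\ge K$, the minimax regret over $\mathcal M(P)$ is at least $\sqrt{KT}/40$. Over the IV models compatible with $P$, it is at most $\sqrt{(T\log K)/2}$.*
3. *For each $0<\Delta\le1/10$ there is a compatible model at which every algorithm that is consistent on $\mathcal M(P)$ has $\liminf R_T/\log T\ge(K-1)/(25\Delta)$. At this model $I>0$, so PVC has bounded regret with $O(\log T)$ observations.*

*With $O(K4^K/\epsilon)$ instrument values, the same holds and the identified set of the $K$ treatment means contains the whole cube $[\epsilon,1-\epsilon]^K$.*

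The study says almost nothing about how often each treatment succeeds. What it establishes is that the exact outcome of any one treatment encodes the subject's outcomes under all the others. Every pull then reveals $K$ rewards. The outcome needs many possible values to carry this code. Table 1 summarizes the comparison.

| Information used | Minimax regret | Regret at the model of part 3 |
|---|---|---|
| Identified set of means | $\Omega(\sqrt{KT})$ | $\Omega(K\Delta^{-1}\log T)$ |
| Observational distribution | $O(\sqrt{T\log K})$ | $O(1)$ |

*Table 1: Regret for the study of Thm. 5.*

The opposite extreme also occurs. Let

$$\mathcal K_b=\min\{KL(\nu_b\|Q):Q\text{ is a law on }[0,1]\text{ with mean at least }\mu^*\}.$$

Without observations, the optimal regret constant is $\sum_{b\ne a}\Delta_b/\mathcal K_b$ (Honda and Takemura 2010).

**Proposition 1.** *Consider an IV bandit with a unique optimal arm $a$. Suppose that for each $b\ne a$ there is an event of probability $\gamma_b$, independent of $Y_b$, on which $X_z\ne b$ for all $z$. If $\Delta_b\le\gamma_b\mathrm{Var}(Y_b)$ for all $b\ne a$, then for every $\alpha\in[0,\infty]$,*

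$$c^-(\alpha)=c(\alpha)=\sum_{b\ne a}\Delta_b/\mathcal K_b.$$

So when some subjects refuse a treatment for reasons unrelated to its outcome, the observations do not help, to first order, in separating close competitors.

## Conclusions

We determined the first-order value of confounded data for experimentation in the models of Def. 1, at instances with a unique optimal arm. The answer is exact for best arm identification, and it is exact for regret under the conditions of Lem. 1. It depends on the whole observational distribution, and can be very different from what even sharp joint bounds on means suggest.

Thms. 3 and 4 are asymptotic, and we claim no rate of convergence or polynomial running time. The minimum in Eq. (3) splits into $K-1$ convex problems for CIV bandits, but need not do so for general diagrams. We have not treated unknown horizons or general continuous variables with children. We also leave open the optimal regret at instances where $c^-(\alpha)<c(\alpha)$.

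## Appendix. Proofs

### Proof of Theorem 1

*CIV bandits.* The vector $(C,(X_z),(Y_x))$ ranges over a compact metric space, and all laws on this space are allowed. Let $f$ be continuous on $\mathcal O$. Its conditional expectation given this vector is $\sum_x\pi(x|c)f(c,x,y_x)$ under a policy and $\sum_zP(z)f(z,c,x_z,y_{x_z})$ under $o$. Both expressions are continuous. Hence $\mathcal N$ is a continuous affine image of a compact convex set.

*Diagram bandits.* Let $R_V=(f_V(pa,U_V))_{pa}$ be the response function of $V$. Parents are finite-valued, so $R_V$ lies in a compact metric space. Every record is a continuous function of $R=(R_V)_V$. It therefore suffices to show that the set of possible laws of $R$ is weakly closed.

Number the exogenous variables $1,\dots,m$, and let $A_V$ index those in $U_V$. The possible laws are exactly those in which each $R_V$ is a measurable function of $(U_i)_{i\in A_V}$.

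Let a sequence of such laws converge to $Q$. In each model, take independent copies $U_{i,1},U_{i,2},\dots$ of every $U_i$. For $\boldsymbol l\in\mathbb N^m$, let $W_{\boldsymbol l}$ be the value of $R$ at $(U_{i,l_i})_{i\le m}$. These arrays lie in a compact metrizable space, so a subsequence converges in law to an array $W$. Three properties pass to the limit.

- (i) The law of $W$ is invariant under separate permutations of the $m$ indices.
- (ii) The $V$-components of $W_{\boldsymbol l}$ and $W_{\boldsymbol l'}$ are almost surely equal whenever $\boldsymbol l$ and $\boldsymbol l'$ agree on $A_V$.
- (iii) The diagonal entries $W_{(l,\dots,l)}$ are independent with law $Q$.

The Aldous–Hoover theorem (Kallenberg 2005, Cor. 7.23) states that an array in a Borel space with property (i) can be represented as

$$W_{\boldsymbol l}=F\big((\xi_{S,\boldsymbol l_S})_{S\subseteq\{1,\dots,m\}}\big),$$

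where $F$ is measurable and the variables $\xi$ are independent and uniform.

Given $\xi_\emptyset$, the diagonal entries are independent and identically distributed. The law of large numbers and (iii) show that their conditional law is almost surely $Q$.

Apply (ii) with $\boldsymbol l'$ differing from $\boldsymbol l$ at every index outside $A_V$. It follows that $F_V$ is almost surely unchanged when all $\xi_S$ with $S\not\subseteq A_V$ are resampled. By Fubini's theorem, $F_V$ is almost surely a measurable function of $(\xi_S)_{S\subseteq A_V}$.

Fix a value of $\xi_\emptyset$ at which all these statements hold, and put $U_i'=(\xi_S:S\neq\emptyset,\ \min S=i)$. The variables $U'_i$ are independent, each $F_V$ is a function of $(U'_i)_{i\in A_V}$, and $F$ has law $Q$. ∎

### Proofs of Theorem 2 and Lemma 1

*Proof of Theorem 2.* Let $\zeta\in[0,1]$ be a statistic of the observations and of a bounded number of pulls, with $N_b$ pulls of arm $b$. The chain rule and data processing give

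$$n\,d_o(\nu')+\sum_bE_\nu[N_b]\,d_b(\nu')\ \ge\ kl(E_\nu\zeta,E_{\nu'}\zeta)\ \ge\ E_\nu\zeta\,\log\frac1{E_{\nu'}\zeta}-\log2\tag{5}$$

(Garivier, Ménard, and Stoltz 2019).

For regret, put $\ell=\log T$, take $\nu'\in B^-$, and let $\zeta=N_a(T)/T$. Consistency gives $E_\nu\zeta\to1$ and $E_{\nu'}\zeta=o(T^{p-1})$ for every $p>0$. So the right side of Eq. (5) is at least $(1-o(1))\ell$.

For identification, put $\ell=\log(1/\delta)$ and take $\nu'\in\mathrm{Alt}(a)$. We may assume $E_\nu\tau<\infty$. Let $\zeta$ indicate that $a$ is returned by time $t$, and let $t\to\infty$. The left side of Eq. (5) is then at least $(1-\delta)\ell-\log2$.

In either task, suppose that the limit inferior in the theorem is finite. Pass to a subsequence that attains it and along which $E_\nu[N_b]/\ell\to w_b<\infty$. For regret we require this only for $b\ne a$, since $d_a=0$ on $B^-$, and we set $w_a=0$.

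We claim that $(w_b+\epsilon)_b$ is feasible for every $\epsilon>0$. A constraint with an infinite term holds trivially. For any other constraint, $nd_o/\ell\to\alpha d_o$, and the constraint follows from Eq. (5). Letting $\epsilon\to0$ completes the proof. ∎

*Proof of Lemma 1.* Let $\nu'\in B$ with $\alpha d_o(\nu')<\infty$, and let $0<\epsilon<1$. Choose $b\ne a$ with $\mu_b(\nu')\ge\mu^*$. We construct $\nu''\in B^-$ with $\nu''_s\ge(1-\epsilon)\nu'_s$ for all $s$, and with $\nu''_o=\nu_o$ if $\alpha=\infty$.

In the first case, take a model of $\nu'$ and add a private coin of probability $\epsilon$ to $f_Y$. When the coin comes up and $\boldsymbol X$ differs from its value under $a$, set $Y=1$. The law under $a$ is unchanged, and $\mu_b(\nu'')\ge(1-\epsilon)\mu^*+\epsilon>\mu^*$.

In the second case, $\nu'$ shows that $h_b\ge\mu^*$, so $h_b>\mu^*$. Mix $\nu'$ with an instance attaining $h_b$, giving the latter weight $\epsilon$.

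In both cases $d_s(\nu'')\le d_s(\nu')-\log(1-\epsilon)$. Letting $\epsilon\to0$ shows that any $w$ satisfying the constraints of $B^-$ also satisfies the constraint of $\nu'$. ∎

### Proofs of Theorems 3–4 and Corollary 1

We first record some properties of $D_k$. It is jointly weakly continuous and lies in $[0,2k]$. The Donsker–Varadhan formula states that $KL(P\|Q)$ is the supremum of $Pf-\log Qe^f$ over bounded continuous $f$ (Dembo and Zeitouni 1998, Lem. 6.2.13). Hence $D_k$ increases to $KL$.

Write $\|P-P'\|_k=\max_{j\le k}|Pf_j-P'f_j|$. For every $Q$,

$$|D_k(P\|Q)-D_k(P'\|Q)|\le\|P-P'\|_k.\tag{6}$$

Let $\hat P$ be the empirical law of $N$ independent draws from $P$. Each variable $\exp(N(\hat Pf_j-\log Pe^{f_j}))$ has mean one. This and Hoeffding's inequality give, respectively,

$$E\,e^{ND_k(\hat P\|P)}\le k,\qquad \Pr(\|\hat P-P\|_k>u)\le2k\,e^{-Nu^2/(2k^2)}.\tag{7}$$

**Lemma 2.** *Let $v_s\in[0,\infty]$ satisfy $\sum_sv_sd_s(\nu')>1$ for all $\nu'\in\mathrm{Alt}(a)$. Then there are an integer $j$ and a number $\eta>0$ such that*

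$$\sum_s\min\{v_s,j\}\,D_j(\nu_s\|\nu'_s)\ge1+\eta\quad\text{for all }\nu'\in\mathrm{Alt}(a).$$

*Proof.* The left side $g_j(\nu')$ is continuous in $\nu'$ and increases with $j$ to $\sum_sv_sd_s(\nu')$. The increasing open sets $\{g_j>1\}$ cover $\mathrm{Alt}(a)$, which is compact by Thm. 1. One of them therefore contains $\mathrm{Alt}(a)$, and the minimum of that $g_j$ over $\mathrm{Alt}(a)$ exceeds one. ∎

**Lemma 3.** *Verify($\ell$) makes at most $3Kk\ell$ pulls. At every instance, it accepts an arm that is not uniquely optimal with probability at most $e^{-\ell}$.*

*Proof.* The count is immediate. If $\tilde a$ is accepted and is not uniquely optimal, then $\nu\in\mathrm{Alt}(\tilde a)$. Hence

$$S:=n'D_k(\hat\nu_o\|\nu_o)+\sum_bN_bD_k(\hat\nu_b\|\nu_b)\ge\ell+(K+1)\log k.$$

Given the observations and the pilot, the counts $N_b$ are fixed and the test samples are independent. So Eq. (7) gives $Ee^S\le k^{K+1}$. The claim follows from Markov's inequality. ∎

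**Lemma 4.** *Let $\kappa_b=1$ for identification and $\kappa_b=\Delta_b$ for regret. Suppose that $v$ satisfies the hypothesis of Lem. 2 with $v_o=\alpha$. Then, with probability $1-O(ke^{-k/2})$ as $\ell\to\infty$, Verify accepts $a$ and*

$$\sum_b\kappa_bN_b\le\ell\sum_b\kappa_bv_b+o(\ell),$$

*where the remainder is deterministic.*

*Proof.* Consider the event that, for all $b$,

$$\|\tilde\nu_b-\nu_b\|_k\le k^{-3},\qquad N_b\|\hat\nu_b-\nu_b\|_k\le\ell/k^2,\qquad n'\|\hat\nu_o-\nu_o\|_k\le\ell/k^2.\tag{8}$$

The pilot has size at least $\ell/k$, and the other samples have size at most $k\ell$. The exponents in Eq. (7) are therefore at least $\ell/(2k^9)$ for the pilot and $\ell/(2k^7)$ for the others. Both are at least $k/2$. So each of the $2K+1$ conditions fails with probability at most $2ke^{-k/2}$.

Assume Eq. (8) and let $\ell$ be large. Since $f_2=r$, we have $\tilde a=a$ and $|\tilde\Delta_b-\Delta_b|\le2k^{-3}$.

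Take $j$ and $\eta$ from Lem. 2, and put $N^\circ_b=\lceil\min\{v_b,j\}\,\ell\rceil\le k\ell$. We have $n'/\ell\ge\min\{\alpha,j\}-o(1)$, $D_k\ge D_j$ and $D_j\le2j$. Together with Eqs. (6) and (8), this gives

$$\Lambda_a(N^\circ,\tilde\nu)\ge(1+\eta-o(1))\ell-(K+1)\ell/k^2\ge\ell+\ell/k.$$

Thus $N^\circ$ is feasible. The chosen plan $N$ has no larger estimated cost, so

$$\sum_b\kappa_bN_b\le\sum_b\kappa_bN^\circ_b+4K\ell/k^2.$$

Finally, Eqs. (6) and (8) give

$$\Lambda_a(N,\hat\nu)\ge\Lambda_a(N,\tilde\nu)-2K\ell/k^2\ge\ell+\ell/k-2K\ell/k^2\ge\ell+(K+1)\log k.$$

So $a$ is accepted. ∎

Since $\ell<(k+1)^{10}$, the quantity $ke^{-k/2}$ decays faster than every power of $\ell$. We use this fact repeatedly.

*Proof of Theorem 3.* Verify errs with probability at most $\delta/2$ by Lem. 3. By Hoeffding's inequality, the fallback errs with probability at most $\sum_t\delta/(4t^2)<\delta/2$. The same inequality bounds its expected duration by $O(\ell)$ when the optimal arm is unique.

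Let $w$ be feasible for Eq. (1), and put $v_o=\alpha$ and $v_b=w_b+\epsilon$. Every $\nu'\in\mathrm{Alt}(a)$ differs from $\nu$ on some arm, so $\sum_sv_sd_s(\nu')>1$. Lems. 3 and 4 give

$$E[\tau]\le K\lceil\ell/k\rceil+\ell\sum_b(w_b+\epsilon)+o(\ell)+O(ke^{-k/2})\cdot O(k\ell).$$

Let $\ell\to\infty$, then let $\epsilon\to0$, and take the infimum over $w$. Thm. 2 gives the reverse inequality. ∎

*Proof of Theorem 4.* Give each visit and each later stage its own independent supply of records. The behavior of a stage is then defined whether or not it is reached. Ignoring the horizon within the first two stages can only increase their regret.

*Consistency.* By Eq. (7), $\Pr(\nu\notin\mathcal S)\le1/T$. By Lem. 3, a wrong acceptance has probability at most $1/T$. These two events contribute at most $2$ to the regret, and we disregard the regret incurred on them from now on.

Condition on observations for which $\nu\in\mathcal S$. If $b$ is suboptimal, then $\nu\in\mathcal S\cap\mathrm{Alt}(b)$. So Eq. (4) after $t$ pulls requires $D_j(\hat P\|\nu_b)>1/j$, which has probability at most $je^{-t/j}$ by Eq. (7). The expected length of a visit to $b$ in round $j$ is thus at most

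$$j^5+j\sum_{t\ge1}e^{-t/j}\le2j^5.\tag{9}$$

The probe therefore costs at most $2Kk^6=o(\ell)$ in expectation. Verification costs at most $3Kk\ell$, and UCB1 costs $O(\ell)$ at each fixed instance. The conditional regret is $O(k\ell)$, which proves consistency.

*The constant.* Let $w$ be feasible for Eq. (2). Put $v_o=\alpha$, $v_a=\infty$ and $v_b=w_b+\epsilon$ for $b\ne a$. Take $\nu'\in\mathrm{Alt}(a)$. If $\nu'_a\ne\nu_a$, then $\sum_sv_sd_s(\nu')=\infty$. Otherwise $\nu'\in B$ and $d_b(\nu')>0$ for some $b\ne a$, so the sum exceeds one.

Lem. 4 now applies, with $\kappa_a=0$. The probe, the pilot and the failure event each contribute $o(\ell)$. Hence

$$R_T\le\ell\sum_{b\ne a}(w_b+\epsilon)\Delta_b+o(\ell).$$

Letting $\epsilon\to0$ and taking the infimum over $w$ gives the bound $c(\alpha)$.

*Bounded regret.* Suppose $\alpha I>1$ or $B=\emptyset$. Lem. 2 applies with $v_o=\alpha$, $v_a=\infty$ and all other weights zero. It gives $j_0$ and $\eta$, independent of $T$, such that on $\mathrm{Alt}(a)$,

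$$\min\{\alpha,j_0\}D_{j_0}(\nu_o\|\nu'_o)+j_0D_{j_0}(\nu_a\|\nu'_a)\ge1+\eta.\tag{10}$$

Let $H$ be the event that the last condition of Eq. (8) holds. It depends only on the observations, so its complement contributes $O(ke^{-k/2}\cdot k\ell)=o(1)$. On $H$, for large $T$, every $\nu'\in\mathcal S$ satisfies

$$n'D_{j_0}(\nu_o\|\nu'_o)\le n'D_k(\nu_o\|\nu'_o)\le\ell+\log k+\ell/k^2.$$

The first term of Eq. (10) is then at most $1+o(1)$, uniformly over $\mathcal S$. Consequently, for large $T$,

$$D_{j_0}(\nu_a\|\nu'_a)\ge\gamma:=\eta/(2j_0)\quad\text{for all }\nu'\in\mathcal S\cap\mathrm{Alt}(a).$$

Let $j\ge j_1:=\max\{j_0,\lceil3/\gamma\rceil\}$. By Eq. (6), the visit to $a$ in round $j$ can end only if $\|\hat P-\nu_a\|_{j_0}>\gamma/2$ after some number $t\ge j^5$ of pulls. By Eq. (7), this has probability at most

$$q_j=\sum_{t\ge j^5}2j_0\,e^{-t\gamma^2/(8j_0^2)}.$$

The numbers $q_j$ do not depend on $T$ and decay exponentially in $j^5$. Round $j+1$ begins only if that visit ends. By Eq. (9), the probe costs at most

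$$2K\Big(j_1^6+\sum_{j\ge j_1}q_j(j+1)^5\Big)=O(1).$$

The later stages are reached with conditional probability at most $q_k$, so they cost $O(q_kk\ell)=o(1)$. ∎

*Proof of Corollary 1.* In view of Thms. 2 and 4 and Lem. 1, it remains to show that $\alpha I<1$ implies $c(\alpha)>0$ in the CIV case. The minimum defining $I$ is attained, because $d_o$ is lower semicontinuous and $B$ is compact. The proof of Lem. 1 then gives $\nu''\in B^-$ with $\alpha d_o(\nu'')<1$.

For small $\epsilon>0$, the mixture $(1-\epsilon)\nu''+\epsilon\nu$ still lies in $B^-$. By convexity it also satisfies $\alpha d_o<1$, and it has $d_b\le\log(1/\epsilon)$ for all $b$. Its constraint bounds $\sum_{b\ne a}w_b$ away from zero. ∎

### Proof of Theorem 5

*The study.* Let $\mathcal B$ be either $\{\boldsymbol0,\boldsymbol1,e_1,\dots,e_K\}$ or $\{0,1\}^K$. Number its elements by $i(\beta)=1,\dots,|\mathcal B|$, and put $\eta=\epsilon/3$. For $\beta\in\mathcal B$ and $\sigma=\pm1$, define a vector $\omega\in[\eta,1-\eta]^K$ by

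$$\omega_x=2\eta+(1-4\eta)\beta_x+\sigma\eta\,i(\beta)/|\mathcal B|.$$

Let $\Omega$ be the set of these $2|\mathcal B|$ vectors. Any two of them differ in every coordinate.

Put $L=\lceil2|\Omega|/\eta\rceil$ and $\rho=|\Omega|/L\le\eta/2$. Split $[0,\eta/2)$ into $L$ equal intervals $J_1,\dots,J_L$. The instrument is uniform on the triples $z=(b,v,l)$ with $b\in\{2,\dots,K\}$, $v\in\Omega$ and $1\le l\le L$. There are $O(K|\mathcal B|^2/\epsilon)$ such triples.

For $z=(b,v,l)$, let $x_z(\omega)=1$ if $\omega=v$, and let $x_z(\omega)=b$ otherwise. Define $P(\cdot|z)$ as follows.

- For each $\omega\in\Omega$, put mass $1/L$ on $X=x_z(\omega)$, $Y=\omega_{x_z(\omega)}$.
- Put the remaining mass $1-\rho$ on $X=0$, with $Y$ uniform on $[0,\eta/2)\setminus J_l$.

*Every law $Q$ on $\Omega$ with $\min_\omega Q(\omega)\ge1/L$ is compatible.* Draw $(Y_1,\dots,Y_K)=\omega$ from $Q$. Draw $Y_0$ independently and uniformly from $[0,\eta/2)$. If $Y_0\in J_l$, set $X_z=x_z(\omega)$. Otherwise, use an independent coin to set $X_z=x_z(\omega)$ with probability

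$$\frac{1-Q(\omega)}{(L-1)Q(\omega)}\le1,$$

and $X_z=0$ with the remaining probability. The treated subjects with vector $\omega$ have mass $Q(\omega)/L+(1-Q(\omega))/L=1/L$. Among the untreated, $Y_0$ is uniform outside $J_l$. So this model induces $P$.

*Every compatible model has $(Y_1,\dots,Y_K)\in\Omega$ almost surely.* For almost every subject and for all $z$, the pair $(X_z,Y_{X_z})$ has one of the forms listed in the definition of $P(\cdot|z)$. Choose $l$ with $Y_0\in J_l$, or any $l$ if there is none. This subject cannot take the control under any $z=(b,v,l)$. Hence, for all $b\ge2$ and $v\in\Omega$,

$$Y_1=v_1\quad\text{or}\quad Y_b\in\{\omega_b:\omega\in\Omega,\ \omega\ne v\}.$$

Fix $b$. Taking $v$ with $v_1\ne Y_1$ shows that $Y_b=\omega_b$ for a unique $\omega\in\Omega$. Taking $v=\omega$ then shows that $Y_1=\omega_1$. First coordinates are distinct, so $\omega$ does not depend on $b$. This proves the claim.

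In every compatible model we also have $E[Y_0]\le(1-\rho)\eta/2+\rho<\eta$. The control is thus strictly worse than every treatment.

*Part 1.* The control is taken with probability $1-\rho\ge1-\epsilon$. For $p$ in the convex hull of $\mathcal B$, let $Q'$ draw $\beta$ with mean $p$ and an independent fair sign $\sigma$. Put $Q=(1-\rho)Q'+\rho\,\mathrm{Unif}(\Omega)$. This law is compatible, and the control has mean $\eta/4$.

The set $\mathcal B$ is invariant under permutations of coordinates, so the average $\bar\beta$ of $\beta_x$ over $\mathcal B$ does not depend on $x$. Treatment $x$ has mean

$$2\eta+(1-4\eta)\big((1-\rho)p_x+\rho\bar\beta\big)=\theta_0+\theta_1p_x,\tag{11}$$

where $\theta_1=(1-4\eta)(1-\rho)\ge0.85$. This mean is within $2\eta+\rho\le\epsilon$ of $p_x$. Part 1 follows by taking $p=\boldsymbol0,\boldsymbol1,e_x$ and using convexity of $\Theta(P)$. The choice $\mathcal B=\{0,1\}^K$ gives the last sentence of the theorem.

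*Part 2.* In a compatible model, one pull of any treatment reveals $\omega$, and hence the rewards of all $K$ treatments. With full information and rewards in $[0,1]$, the exponential weights algorithm has expected regret at most $\sqrt{(T\log K)/2}$ (Cesa-Bianchi and Lugosi 2006, Thm. 2.2).

The lower bound is the standard one. Take Bernoulli arms with the means of Eq. (11) at $p=\frac12\boldsymbol1$, and a control of mean $\eta/4$. Some treatment $x$ is pulled at most $T/K$ times in expectation. Change $p$ to $\frac12\boldsymbol1+\Delta e_x$, where $\Delta=\frac1{10}\sqrt{K/T}$. Both bandits lie in $\mathcal M(P)$.

The two bandits differ only at $x$, whose means lie in $[0.4,0.7]$. Since $kl(q,q')\le(q-q')^2/(q'(1-q'))$, the divergence per pull of $x$ is at most $5\Delta^2$. By Pinsker's inequality, in the second bandit,

$$E[N_x(T)]/T\le1/K+\sqrt{5\Delta^2T/(2K)}<2/3.$$

The regret there is at least $\theta_1\Delta T/3\ge\sqrt{KT}/40$.

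*Part 3.* Take the compatible model with $p=\frac12\boldsymbol1+\Delta e_1$. Each treatment $b\ge2$ has gap $\theta_1\Delta$. Its outcome exceeds $1/2$ with probability $q\in[0.49,0.51]$. Its conditional means above and below $1/2$ are $1-2\eta$ and $2\eta$.

Change the law of arm $b$ alone, by raising $q$ to $q'=q+2(1-\rho)\Delta\le0.71$ and keeping the two conditional laws. The new mean vector is that of Eq. (11) at $p+2\Delta e_b$, which is in the convex hull of $\mathcal B$. So the new bandit lies in $\mathcal M(P)$, and $b$ is its unique optimal arm. The divergence is $kl(q,q')\le20\Delta^2$.

As in the proof of Thm. 2, an algorithm that is consistent on $\mathcal M(P)$ has $E[N_b(T)]\ge(1-o(1))\log T/(20\Delta^2)$. Multiplying by $\theta_1\Delta$ and summing over $b\ge2$ gives the stated bound.

Finally, consider any IV model that induces $P$ and has the same law of $Y_1$ as the true model. It has the same law on $\Omega$, so arm $1$ is its unique optimal arm. Thus no member of $B$ satisfies $\nu'_o=\nu_o$. Since $B$ is compact and $d_o$ is lower semicontinuous, $I>0$. Thm. 4 gives bounded regret for every $\alpha>1/I$. ∎

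### Proof of Proposition 1

Fix $b\ne a$ and write $\sigma^2=\mathrm{Var}(Y_b)$. On the given event, we may redraw $Y_b$ from any law without changing the observations or the other arms. Hence every law $Q\ge(1-\gamma_b)\nu_b$ can replace $\nu_b$ within $\mathcal N$. Since $0<\Delta_b\le\gamma_b\sigma^2\le\gamma_b\mu_b(1-\mu_b)$, this gives

$$h_b\ge\mu_b+\gamma_b(1-\mu_b)>\mu^*.$$

In particular $\mu^*<1$, and $c^-(\alpha)=c(\alpha)$ by Lem. 1.

(Honda and Takemura 2010) show that when $\mu_b<\mu^*<1$, the minimum $\mathcal K_b$ is attained at a law $Q$ with

$$Q(dy)\ge\frac{\nu_b(dy)}{1+\lambda(\mu^*-y)}\quad\text{for some }0<\lambda\le\frac1{1-\mu^*}.$$

Put $\xi=\mu^*-Y_b\le1$. Since $Q$ has mass one,

$$1\ge E\frac1{1+\lambda\xi}=1-\lambda\Delta_b+\lambda^2E\frac{\xi^2}{1+\lambda\xi}\ge1-\lambda\Delta_b+\frac{\lambda^2\sigma^2}{1+\lambda}.$$

Therefore $\lambda/(1+\lambda)\le\Delta_b/\sigma^2\le\gamma_b$, and $Q\ge\nu_b/(1+\lambda)\ge(1-\gamma_b)\nu_b$.

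Replacing $\nu_b$ by $Q$ thus gives a member of $B$ with $d_o=0$. For every $\alpha$, its constraint is $w_b\mathcal K_b\ge1$. Together, these $K-1$ constraints imply all the others, because each member of $B$ has some arm $b\ne a$ with mean at least $\mu^*$. Hence $c(\alpha)=\sum_{b\ne a}\Delta_b/\mathcal K_b$. ∎
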